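# The Price of Data-oblivious Compression in Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-aware estimator DACE of Chen, Yang, Zhao, Lyu and King recovers the covariance matrix of $n$ vectors in $\mathbb R^d$ from $m$ sampled entries per vector. On vectors of length at most one and $\ell_1/\ell_2$ ratio at most $\varphi$, its spectral error is $\widetilde O(\varphi/\sqrt{nm})$. We determine how much of this guarantee requires data-awareness. For $m\ge2$, the minimax error over all schemes that take $m$ data-oblivious linear measurements per vector is, up to logarithmic factors,

$$\varphi\sqrt{\frac{\rho}{nm}},\qquad \rho=\min\Big\{\Big(\frac d{\varphi^2}\Big)^{1/m},\Big(\frac{nm}{\varphi^2}\Big)^{1/(m+1)}\Big\}.$$

In high dimension, the number of measurements therefore sets the convergence exponent: the optimal rate is $n^{-m/(2m+2)}$. The lower bound allows feedback, and a polynomial-time scheme attains it without feedback. For fixed $m$, Gaussian projections cannot beat $n^{-1/4}$ under any decoder.

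## I. Introduction

Principal component analysis, discriminant analysis and whitening all start from a covariance matrix. When the data are collected by remote sensors, each vector is often reduced to a few numbers, and a fusion center must estimate the matrix from these alone.

There are two established ways to make this reduction. A *data-oblivious* sensor applies a linear map chosen before the vector is seen [3]–[6], so it never needs to acquire or store the whole vector. A *data-aware* sensor reads the vector and favors its large entries, as in DACE [1], [2]. The error bound of DACE depends on the $\ell_1/\ell_2$ ratio $\varphi$ where the known oblivious bounds depend on $\sqrt d$, and this is the main theoretical argument in [1] for data-awareness.

That argument compares upper bounds for particular estimators. It leaves open whether better oblivious measurements, or a better decoder, could close the gap. We settle this question for the data class of [1]. Our contributions are the following:

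- First, we prove a lower bound for all linear measurements and all decoders. For bounded $m$ and $\varphi$, it is $\widetilde\Omega(\min\{d^{1/(2m)}n^{-1/2},\,n^{-m/(2m+2)}\})$. Thus DACE with two entries per vector polynomially outperforms every oblivious scheme with a fixed number of measurements.
- Second, we construct an oblivious scheme that matches the lower bound in $n$, $d$, $m$ and $\varphi$ simultaneously. It improves the known dependence on the dimension from $d^{1/2}$ to $d^{1/(2m)}$. The same rate is optimal for the leading principal component.
- Third, we show that new measurements are needed for this improvement. With Gaussian projections, the exponent of $n$ is at most $1/4$ in high dimension for every fixed $m$.

## II. Problem Definition and Related Work

### A. Notations and Problem Definition

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[d]=\{1,\dots,d\}$, and $L=\ln(nd)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and a tilde also hides a fixed power of $L$. As in [1, Corollary 1], the data are arbitrary vectors $x_1,\dots,x_n$ from

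$$\mathcal X=\{x\in\mathbb R^d:\ \|x\|\le\tau,\ \|x\|_1\le\varphi\|x\|\},$$

and the target is $C=\frac1n\sum_i x_ix_i^T$. Covariance errors scale with $\tau^2$, so we set $\tau=1$. We put $s=\varphi^2$.

An *oblivious scheme* draws matrices $S_1,\dots,S_n\in\mathbb R^{d\times m}$ independently of the data. The center sees these matrices and the exact values $y_i=S_i^Tx_i$, and outputs an estimate $C_e$. In a scheme *with feedback*, $S_i$ may also depend on $y_1,\dots,y_{i-1}$. The $m$ columns of one $S_i$ are always chosen together. The risk of a scheme is

$$\mathcal R=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\|C_e-C\|.$$

With the absolute constant $K_0=3\cdot66^2$, we assume throughout that

$$2\le\varphi\le\sqrt d,\qquad 2\le m\le \frac d{2K_0},\qquad n\ge\max\{K_0,\,s/m\}.\tag{1}$$

We define

$$\rho=\min\{(d/s)^{1/m},\,(nm/s)^{1/(m+1)}\}\ge 1,\qquad \mathcal E=\varphi\sqrt{\rho/(nm)}.\tag{2}$$

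For $n\ge m$, the high-probability bound of [1, Corollary 1] on this class is $\widetilde O(\varphi/\sqrt{nm})$, which is $\mathcal E$ with $\rho$ replaced by 1.

### B. Related Work

Three lines of work bear on the problem.

- *Random projections.* Gaussian [3], [4], sparse [5] and preconditioned sampling matrices [6] have been paired with quadratic decoders. On $\mathcal X$, the bound of Azizyan, Krishnamurthy and Singh [4] is $\widetilde O(\sqrt{d/(nm)}+d/(nm))$. Their minimax lower bounds concern uniformly random projections and do not involve $\varphi$.
- *Linear sketches.* Sketches of polylogarithmic size can imitate $\ell_1$ sampling [7], [8], so the advantage of DACE may be expected to fade for such $m$. These results give no rate for smaller $m$. Our sketch borrows subsampling at geometric rates from sparse recovery [9]. It also borrows the idea of locating a dominant coordinate through ratios of measurements [10].
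- *Lower bounds.* The closest argument is that of Kunsch, Novak and Wnuk [11]. They use Gaussian mixtures and a volume estimate to show that approximating one vector of the $\ell_1$ ball needs $\Omega(\sqrt{\log d})$ non-adaptive measurements. In our problem, rare successes accumulate over many vectors, so we need the sharp order of the information in one sketch. We convert this into a risk bound through the Fisher information, following Barnes, Han and Özgür [12]. Linear measurements of samples with a sparse mean are studied in [13], but those samples are themselves dense.

We also use a variant of Lewis's normalization [14], cutoffs built by repeated convolution [15], Richardson-type extrapolation, and data-driven truncation in the spirit of [16]. To our knowledge, the exponents in (2) are new as both upper and lower bounds.

## III. Our Proposal

### A. Method and Algorithm

The sketch retains so few coordinates that a significant one survives only with probability about $1/Q$, where $Q\approx\rho$. A survivor then typically dominates the rest by a factor $Q$. The ratios of $m$ measurements can therefore reveal a label among $Q^{m-1}$ possibilities. Since at most a fraction $1/(sQ)$ of the coordinates is retained on average, this distinguishes about $sQ^m$ coordinates.

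Two difficulties remain. An entry $x_jx_a$ has a second factor, and spending a measurement on it would lose the sharp exponent. We instead add a weak random linear form to one of the label measurements. Also, collisions between retained coordinates cause bias. We remove almost all of it by randomizing the retention rate and extrapolating to rate zero.

For a sufficiently large absolute constant $K_1$, set

$$D=\lceil K_1L\rceil,\quad \bar m=\min\{m,D\},\quad Q=\lceil\rho\rceil+1,\quad \gamma=\frac1{50D},\quad B=\frac{(D+1)D^6\varphi Q}{\gamma^2}.$$

Let $\chi$ be the indicator of $[-\frac32,\frac32]$ convolved $D+1$ times with the uniform density on $[-\frac1{2D+2},\frac1{2D+2}]$. Then $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-2,2)$. Differentiating one convolution factor at a time gives $|\chi^{(i)}|\le(4D)^i$ for $i\le D$. Define

$$f_0(v)=v[1-\chi(v/8)],\qquad f_\ell(v)=v[\chi(v/16)-\chi(v/8)]\quad(\ell\ge1),$$

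and let $\omega(v)=v_1\prod_{i=1}^{\bar m-1}\chi(v_i)$ for $v\in\mathbb R^{\bar m-1}$.

Let $P_i$ be the Legendre polynomials on $[0,1]$ with $P_i(0)=1$. They satisfy $|P_i|\le1$ and $\int_0^1P_i^2=1/(2i+1)$, and the quadratic coefficient of $P_i$ is $\binom i2\binom{i+2}2$. By orthogonality, the polynomial $w=\sum_{i=2}^D(2i+1)\binom i2\binom{i+2}2P_i$ satisfies

$$|w|\le D^6\ \text{ on }[0,1],\qquad \int_0^1wP=\tfrac12P''(0)\quad\text{whenever }\deg P\le D.\tag{3}$$

Finally, for $h\ge1$ let $T_h(v)=v\mathbf 1\{|v|\le2^h\}$ and $\nu_h(v)=\min\{1,4^{-h}v^2\}$. Let $T_0=0$ and $\nu_0(v)=\mathbf 1\{v\ne0\}$.

**Algorithm 1 (Oblivious covariance estimator).** Perform Steps 1–3 independently $\lfloor m/\bar m\rfloor$ times for each data vector $x$.

1. Draw $\ell\in\{0,\dots,D\}$ and $\lambda\in[0,1]$ uniformly, and put $p=\gamma/(2^\ell sQ)$. Independently for each $j\in[d]$, draw $\delta_j\sim\mathrm{Bernoulli}(\lambda p)$, a uniform label $u_j\in[Q]^{\bar m-1}$, and a uniform sign $\epsilon_j$.
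2. With $z_j=2^\ell\varphi x_j$, take the $\bar m$ linear measurements
$$y_0=\sum_j\delta_jz_j,\qquad y'=\sum_j\delta_jz_ju_j+\lambda\gamma\langle\epsilon,x\rangle e_1.$$
3. At the center, compute $g_j=D^{-6}w(\lambda)\,\delta_j\,f_\ell(y_0)\,\omega(y'-y_0u_j)$ for $j\in[d]$.
4. Index the resulting pairs of vectors as $(g^{i},\epsilon^{i})$, for $i\le N=n\lfloor m/\bar m\rfloor$. Let $h_j$ be the least $h\ge0$ with $\sum_i\nu_h(g^i_j)\le2D$.
5. Let $M_h=\frac BN\sum_iT_h(g^i)(\epsilon^i)^T$, with $T_h$ applied entrywise. Set $(C_e)_{ja}=(M_{h_j})_{ja}$ if $h_j\le h_a$, and $(C_e)_{ja}=(M_{h_a})_{aj}$ otherwise.
6. Symmetrize $C_e$. If its norm exceeds 2, replace it by zero.

### B. Primary Provable Results

Our first result limits every choice of linear measurements.

**Theorem 1.** *Under (1), every oblivious scheme, with or without feedback, has $\mathcal R\gtrsim L^{-7/2}\mathcal E$.*

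The proof is in Appendix B-D. Algorithm 1 meets this limit.

**Theorem 2.** *Under (1), for all $x_1,\dots,x_n\in\mathcal X$, Algorithm 1 satisfies $\|C_e-C\|\lesssim L^{12}\mathcal E$ with probability at least $1-1/(nd)$. Moreover, $\mathcal R\lesssim L^{12}\mathcal E$.*

The proof is in Appendix B-E.

**Remark 1.** Solving $\mathcal E=\varepsilon$ gives

$$nm=\frac{\varphi^2}{\varepsilon^2}\,\min\Big\{\frac d{\varphi^2},\frac1{\varepsilon^2}\Big\}^{1/m}.$$

The last factor is the price of obliviousness relative to the guarantee of DACE. For $\varphi=2$ and $d=n$, the factor $\rho$ is polylogarithmic exactly when $m=\Omega(\log n/\log\log n)$. DACE also sends $m$ indices and two norms. Granting the oblivious scheme $2m+2$ measurements to compensate still leaves a polynomial gap for each fixed $m$.

**Remark 2.** The hard data carry their signal in rare spikes, masked by noise at every smaller scale. If a design involves many coordinates, the noise blurs the spikes, and $\mathbb R^m$ has too little volume to separate them. If it involves few, it seldom meets a spike. Lemma 1 quantifies this trade-off for an arbitrary matrix.

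The Gaussian measurements of [3], [4] lose more, whichever decoder is used.

**Theorem 3.** *Assume (1), and let the $S_i$ have independent standard Gaussian entries. Every decoder has*

$$\mathcal R\gtrsim L^{-4}\varphi\sqrt{\frac{\rho_G}{nm}},\qquad \rho_G=\min\Big\{\frac d{s+m},\sqrt{\frac{nm}{s+m}}\Big\}.$$

The rate $\mathcal E$ also governs subspace estimation.

**Corollary 1.** *Assume (1), and restrict to data for which the two largest eigenvalues of $C$ differ by at least $1/4$. Let $\Pi$ project onto the leading eigenvector. With or without feedback, the minimax value of $\mathbb E\|\widehat\Pi-\Pi\|$ over oblivious schemes is $\widetilde\Theta(\mathcal E)$.*

These two results are proved in Appendices B-F and B-G. Table I compares the rates.

**Table I.** Worst-case error for fixed $m$ and $\varphi$, omitting powers of $L$.

| Measurements | $d\ge n$ | $n\ge d^2$ |
|---|---|---|
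| Gaussian, any decoder (lower bound) | $n^{-1/4}$ | $d^{1/2}n^{-1/2}$ |
| Optimal oblivious, $m=2$ | $n^{-1/3}$ | $d^{1/4}n^{-1/2}$ |
| Optimal oblivious, general $m$ | $n^{-m/(2m+2)}$ | $d^{1/(2m)}n^{-1/2}$ |
| DACE [1] (upper bound) | $n^{-1/2}$ | $n^{-1/2}$ |

### C. Computational Complexity

Compression takes $O(md)$ arithmetic operations per vector, and decoding takes $\widetilde O(nmd^2+d^3)$ in total. Unlike DACE, Algorithm 1 is biased and needs bounds on $\tau$ and $\varphi$. Its logarithmic factors are large and have not been optimized. Its purpose is to establish the optimal exponents, and we make no claim about its practical performance.

## IV. Conclusion

We have determined the minimax error of covariance estimation from $m$ oblivious linear measurements per numerically sparse vector, up to logarithmic factors. The advantage of DACE is polynomial for every fixed $m$, but its exponent decays like $1/m$. Two refinements remain open: the rate under an additional bound on $\|C\|$, and the rate when the measurements of a single vector are chosen sequentially.

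## Appendix A: Preliminaries

The lower bounds use the following family. Fix positive integers $t,\kappa$, let $k=t\kappa$, and take $\theta\in[-1,1]^k$. For independent $U_j\sim\mathrm{Unif}(0,1)$ and $\eta_j\sim\mathcal N(0,1)$, $j\in[k]$, put

$$\sigma_j=\min\{1,1/(\kappa U_j)\},\qquad\beta_j=\mathbf 1\{\sigma_j=1\},\qquad\xi_j=\beta_j\theta_j+\sigma_j\eta_j.$$

Then $\sigma_j\ge1/\kappa$, and

$$\mathbb E\beta_j=1/\kappa,\qquad\mathbb E\sigma_j=(1+\ln\kappa)/\kappa,\qquad\mathbb E\sigma_j^2\le2/\kappa.\tag{4}$$

The score of $(\sigma,\xi)$ for $\theta_j$ is $\beta_j\eta_j$. Hence the Fisher information matrix of $Y=A\xi$ has trace

$$\mathcal I(A,\theta)=\sum_j\mathbb E\big(\mathbb E[\beta_j\eta_j\mid Y]\big)^2.$$

For fixed $A$, the law of $Y$ is a Gaussian mixture whose covariances are bounded above and below on the range of $A$. The usual differentiability conditions therefore hold.

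**Lemma 1.** *For $2\le m\le k$, every $A\in\mathbb R^{m\times k}$ and every $\theta\in[-1,1]^k$,*

$$\mathcal I(A,\theta)\le m\qquad\text{and}\qquad\mathcal I(A,\theta)\lesssim m\,\kappa^{-1/m}\ln^4(e\kappa).$$

**Lemma 2.** *Let $t\ge\max\{s/2,K_0m\}$ and $k\le d-1$. For independent copies $\xi^1,\dots,\xi^n$ of $\xi$, run a scheme on*

$$x_i=(2^{-1/2},\ \alpha\xi^i,\ 0,\dots,0),\qquad\alpha=\frac{\varphi}{1600\,tL^{3/2}}.$$

*Suppose that, for all $\theta$, the Fisher information of the center's observations has trace at most $nJ$, where $k/n\le J\le m$. Then $\mathcal R\gtrsim\varphi L^{-3/2}(nJ)^{-1/2}$.*

The upper bound rests on three properties of a single sketch. Put $\Gamma=sQ^{\bar m}$.

**Lemma 3.** *For $x\in\mathcal X$, Steps 1–3 give $|g_j|\le16d$ and the following.*

*(i) Every entry of $B\,\mathbb E[g\epsilon^T]-xx^T$ is at most $(nd)^{-4}$ in absolute value.*

*(ii) For an absolute constant $K_2$ that does not depend on $K_1$,*
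$$\mathbb E\big[\max\{g_j^2,\mathbf 1\{g_j\ne0\}\}\mid\epsilon\big]\le\frac{K_2}Q\Big(\frac{|x_j|}\varphi+x_j^2+\frac1\Gamma\Big).$$

*(iii) For a fixed set $\Omega\subseteq[d]$ with $|\Omega|\le2\Gamma$, the probability that $g$ has more than $D$ nonzero entries in $\Omega$ is at most $(nd)^{-4}$.*

We also use these standard results.

**Theorem 4 (concentration [17], [19]).**

*(a) Let $Z$ be a sum of independent variables in $[0,1]$. If $\mathbb EZ\le\mu$, then $\mathbb P(Z\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EZ\ge\mu$, then $\mathbb P(Z\le\mu/2)\le e^{-\mu/8}$.*

*(b) Let $0\preceq Z_i\preceq I_m$ be independent, with $\sum_i\mathbb EZ_i=\mu I_m$. Then $\sum_iZ_i\succeq\frac\mu2I_m$ with probability at least $1-me^{-\mu/8}$.*

*(c) Let $Z_i$ be independent centered matrices with at most $d$ rows and columns and $\|Z_i\|\le R$. If $\|\sum_i\mathbb EZ_iZ_i^T\|$ and $\|\sum_i\mathbb EZ_i^TZ_i\|$ are at most $v$, then $\mathbb P(\|\sum_iZ_i\|\ge u)\le2d\exp(-\frac{u^2/2}{v+Ru/3})$.*

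*(d) For $q\ge m$, the least singular value of an $m\times q$ standard Gaussian matrix is at least $\sqrt q-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$.*

**Theorem 5 (van Trees inequality [18]).** *Let $\theta\in\mathbb R^k$ have independent coordinates with density $\Delta^{-1}\cos^2(\pi v/(2\Delta))$ on $[-\Delta,\Delta]$. In a regular model whose Fisher information has trace at most $F$ for all $\theta$, every estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge k^2/(F+\pi^2k/\Delta^2)$.*

## Appendix B: Theoretical Proofs

### A. Proof of Lemma 1

Enlarging the row space cannot decrease the information, so assume that $A$ has rank $m$. Let $a_j$ be its columns. Zero columns contribute nothing and are omitted. Given $\sigma$,

$$Y\sim\mathcal N(\mu,\Sigma),\qquad\mu=\sum_j\beta_j\theta_ja_j,\qquad\Sigma=\sum_j\sigma_j^2a_ja_j^T.$$

Thus $G=\Sigma^{-1/2}(Y-\mu)$ is standard Gaussian and independent of $\sigma$, and

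$$\zeta_j:=\mathbb E[\beta_j\eta_j\mid Y,\sigma]=\beta_ja_j^T\Sigma^{-1/2}G.$$

Since $\sum_j\beta_ja_ja_j^T\preceq\Sigma$, we have

$$\sum_j\zeta_j^2\le\|G\|^2,\qquad\beta_j\|\Sigma^{-1/2}a_j\|\le1.\tag{5}$$

Jensen's inequality gives $\mathcal I\le m$. This also proves the second claim when $m\ge\ln\kappa$. From now on assume $m<\ln\kappa$, and put $\Lambda=16\ln\kappa$ and $R=\kappa^{1/m}$.

*Step 1: normalizing the design.* Let $H(r)=\int_0^r\min\{v,1\}\,dv$. On invertible $m\times m$ matrices, consider

$$\Phi(T)=\sum_jH(\|Ta_j\|)-\Lambda\kappa\ln|\det T|.$$

The columns span $\mathbb R^m$, so the sum grows linearly in $\|T\|$. Hence $\Phi\to\infty$ as $\|T\|\to\infty$ or $\det T\to0$, and a minimizer $T$ exists. Replace $A$ by $TA$, which leaves $\mathcal I$ unchanged. Write $r_j=\|a_j\|$ and $\bar r_j=\min\{1,r_j\}$. Stationarity under $A\mapsto(I+E)A$, followed by taking the trace, gives

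$$\sum_jr_j\bar r_j\,\frac{a_ja_j^T}{r_j^2}=\Lambda\kappa I,\qquad\sum_jr_j\bar r_j=m\Lambda\kappa.\tag{6}$$

*Step 2: the noise covers every direction.* Define

$$v_j=\begin{cases}\beta_jr_j^2,&r_j\le1,\\ \mathbf 1\{\sigma_jr_j\ge1\},&1<r_j\le\kappa,\\ r_j/\kappa,&r_j>\kappa.\end{cases}$$

In each case $v_j\le\sigma_j^2r_j^2$ and $\mathbb Ev_j=r_j\bar r_j/\kappa$. The values in the third case are deterministic, so we can split them into pieces of size at most one. Apply Theorem 4(b) to $\sum_jv_ja_ja_j^T/r_j^2\preceq\Sigma$. By (6),

$$\mathbb P(\Sigma\not\succeq I)\le me^{-\Lambda/8}\le1/\kappa.$$

Theorem 4(a) and (6) likewise give $\mathbb P(\sum_j\beta_j\bar r_j^2>2m\Lambda)\le1/\kappa$.

*Step 3: large observations are rare.* Put $\mu_0=\kappa^{-1}\sum_{r_j\le1}\theta_ja_j$. Use first moments for columns with $r_j>1$ and second moments for the others. By (4) and (6),

$$\mathbb E\|\mu-\mu_0\|\le m\Lambda+\sqrt{m\Lambda},\qquad\mathbb E\sqrt{\operatorname{Tr}\Sigma}\le m\Lambda(1+\ln\kappa)+\sqrt{2m\Lambda}.$$

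We have $\|Y-\mu_0\|\le\|\mu-\mu_0\|+\sqrt{\operatorname{Tr}\Sigma}\,\|G\|$. Since $G$ is independent of $\sigma$ and $m\le\Lambda$, it follows that

$$\mathbb E\big[\|G\|^2\|Y-\mu_0\|\big]\lesssim m^{5/2}\Lambda^2\le m\Lambda^4.$$

Also, $\mathbb E[\|G\|^2e^{\|G\|^2/4}]=m2^{m/2+1}$ implies $\mathbb E[\|G\|^2\mathbf 1\{\|G\|^2>\Lambda\}]\le2m/\kappa$. Define the event

$$\mathcal B=\Big\{\Sigma\succeq I,\quad\sum_j\beta_j\bar r_j^2\le2m\Lambda,\quad\|G\|^2\le\Lambda,\quad\|Y-\mu_0\|\le R\Big\}.$$

Step 2, the preceding estimates and Markov's inequality give $\mathbb E[\|G\|^2\mathbf 1_{\mathcal B^c}]\lesssim m\Lambda^4/R$. Let $\psi_j(y)=\mathbb E[\zeta_j\mathbf 1_{\mathcal B}\mid Y=y]$. By (5) and Jensen's inequality,

$$\mathcal I\le2\sum_j\mathbb E\psi_j(Y)^2+O(m\Lambda^4/R).\tag{7}$$

*Step 4: the volume bound.* On $\mathcal B$ we have $|\zeta_j|\le\beta_j\bar r_j\|G\|$. Therefore

$$\sum_j\bar r_j|\psi_j(y)|\le2m\Lambda^{3/2}.\tag{8}$$

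Next let

$$Z=\sum_{r_j>1}\beta_j+\Big\|\sum_{r_j\le1}(\beta_j-1/\kappa)\theta_ja_j\Big\|.$$

By (6), $\mathbb EZ\le2m\Lambda$. Changing one $\beta_j$ changes $Z$ by at most one, so $\mathbb E[\beta_j(1+Z)]\lesssim m\Lambda/\kappa$.

When $\Sigma\succeq I$, (5) gives $\|\Sigma^{-1/2}(\mu-\mu_0)\|\le Z$, and we also have $\|\Sigma^{1/2}\|\le\sqrt{\det\Sigma}$. Thus, at $Y=y$,

$$\|y-\mu_0\|\le\sqrt{\det\Sigma}\,(\|G\|+Z).$$

Write $q(y)$ and $q(y\mid\sigma)$ for the density and conditional density of $Y$. Since $ue^{-u^2/2}$ and $u^2e^{-u^2/2}$ are at most one, on $\mathcal B$ we obtain

$$\|G\|\,q(y\mid\sigma)=\frac{\|G\|e^{-\|G\|^2/2}}{(2\pi)^{m/2}\sqrt{\det\Sigma}}\le\frac{1+Z}{(2\pi)^{m/2}\|y-\mu_0\|}.$$

Multiplying by $\beta_j\bar r_j\mathbf 1_{\mathcal B}$ and averaging over $\sigma$ yields

$$|\psi_j(y)|\,q(y)\lesssim\bar r_j\,\frac{m\Lambda}\kappa\cdot\frac{\mathbf 1\{\|y-\mu_0\|\le R\}}{(2\pi)^{m/2}\|y-\mu_0\|}.\tag{9}$$

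Multiply (9) by $|\psi_j(y)|$, sum over $j$ using (8), and integrate in polar coordinates. For $m\ge2$, the unit sphere in $\mathbb R^m$ has area at most $(2\pi)^{m/2}$. Hence

$$\sum_j\mathbb E\psi_j(Y)^2\lesssim m^2\Lambda^{5/2}\frac{R^{m-1}}\kappa\le\frac{m\Lambda^4}R.$$

Together with (7), this proves the lemma. ∎

### B. Proof of Lemma 2

Give $\theta$ the prior of Theorem 5 with $\Delta^2=k/(nJ)\le1$, and put $r=\Delta\sqrt k=k/\sqrt{nJ}$.

Let $\mathcal G$ be the event that $\sum_j\sigma_j\le4tL$ and $\max_j|\eta_j|\le3\sqrt L$ in all $n$ copies. By (4), Theorem 4(a) and the Gaussian tail bound,

$$\mathbb P(\mathcal G^c)\le ne^{-2tL/3}+2nde^{-9L/2}\le1/132.$$

On $\mathcal G$ we have $|\xi_j|\le4\sqrt L\,\sigma_j$ in each copy, so $\|\alpha\xi^i\|_1\le\varphi/100$ and $\|\alpha\xi^i\|\le1/100$. Consequently $2^{-1/2}\le\|x_i\|\le1$ and $\|x_i\|_1\le\varphi/\sqrt2$. All the data then lie in $\mathcal X$.

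Let $\bar\xi=\frac1n\sum_i\xi^i$. Entries $2,\dots,k+1$ of the first column of $C$ form the vector $b=\alpha\bar\xi/\sqrt2$. Given $\theta$, we have $\mathbb E\xi_j=\theta_j/\kappa$ and $\mathbb E\xi_j^2\le3/\kappa$. Hence

$$\mathbb E\|\kappa\bar\xi-\theta\|\le\sqrt{3k\kappa/n}=r\sqrt{3J/t}\le r/66.\tag{10}$$

Let $\hat b$ be the corresponding entries of $C_e$. Let $\hat\theta$ be the projection of $\sqrt2\kappa\hat b/\alpha$ onto $[-\Delta,\Delta]^k$. Theorem 5 gives $\mathbb E\|\hat\theta-\theta\|^2\ge r^2/11$. Since $\|\hat\theta-\theta\|\le2r$, we get $\mathbb E\|\hat\theta-\theta\|\ge r/22$. Splitting according to $\mathcal G$ and using (10),

$$\frac r{22}\le\frac{\sqrt2\kappa}\alpha\,\mathbb E\big[\|\hat b-b\|\mathbf 1_{\mathcal G}\big]+\frac r{66}+\frac{2r}{132}.\tag{11}$$

The expectation in (11) is at most $\mathcal R$. Therefore $\mathcal R\gtrsim\alpha r/\kappa=\alpha t/\sqrt{nJ}$, as claimed. ∎

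### C. Proof of Lemma 3

Every $f_\ell$ vanishes on $[-8,8]$ and satisfies $|f_\ell(v)|\le|v|$. For $\ell\ge1$ it also satisfies $|f_\ell|\le32$. Moreover, $|\omega|\le2$, and $\omega(v)=0$ unless $\|v\|_\infty<2$. When $\ell=0$ we have $|y_0|\le s$. These facts give $|g_j|\le16d$. We will also use

$$p\sum_l|z_l|\le\gamma/Q,\qquad\text{and}\qquad p\sum_lz_l^2\le\gamma/Q\ \text{ if }\ell=0.\tag{12}$$

*Part (i).* Fix $j$, $\ell$, the labels and $\epsilon$. Let $F(v_0,v')=f_\ell(v_0)\omega(v')$. Given $\delta_j=1$, Step 3 evaluates $F$ at

$$(z_j,0)+\lambda q_0+\sum_{l\ne j}\delta_lq_l,\qquad q_0=\gamma\langle\epsilon,x\rangle(0,e_1),\quad q_l=z_l(1,u_l-u_j).$$

Let $\Psi(\lambda)$ be the expectation of this value over $(\delta_l)_{l\ne j}$.

To differentiate $\Psi$, use a separate parameter $\lambda_l$ for each $\delta_l$ and a parameter $\lambda_0$ for the shift. Differentiation in $\lambda_0$ gives the directional derivative along $q_0$. The dependence on each other $\lambda_l$ is affine, and its derivative is $p$ times a finite difference along $q_l$. Such a difference is an average of directional derivatives along $q_l$.

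All points involved have $|v_0|\le2^\ell s$. On that region, the bounds on $\chi$ show that every partial derivative of $F$ of order $D$ is $O(s(4D)^D)$. Since $\|q_l\|_1\le\bar mQ|z_l|$, the chain rule and (12) give

$$|\Psi^{(D)}|\lesssim s(4D)^D\Big(\|q_0\|_1+p\sum_{l\ne j}\|q_l\|_1\Big)^D\le s(4D\gamma)^D\big(|\langle\epsilon,x\rangle|+\bar m\big)^D.$$

Khintchine's inequality gives $(\mathbb E|\langle\epsilon,x\rangle|^D)^{1/D}\le\sqrt D$. We also have $\bar m\le D$ and $D!\ge(D/e)^D$. Hence, on $[0,1]$, the Taylor polynomial of $\Psi$ of degree $D-1$ at zero has expected uniform error

$$O\big(s(8e\gamma D)^D\big)=O(s2^{-D}).$$

Now $\mathbb P(\delta_j=1\mid\lambda,\ell)=\lambda p$ and $ps\le1$. Applying (3) to $\lambda$ times this Taylor polynomial gives, for each $a\in[d]$,

$$\mathbb E[g_j\epsilon_a\mid\ell]=D^{-6}p\,\mathbb E\Big[\epsilon_a\int_0^1w(\lambda)\lambda\Psi(\lambda)\,d\lambda\Big]=D^{-6}p\,\mathbb E[\epsilon_a\Psi'(0)]+O(2^{-D}).$$

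The derivative $\Psi'(0)$ equals $\gamma\langle\epsilon,x\rangle f_\ell(z_j)$ plus finite differences that do not involve $\epsilon$. Thus $\mathbb E[\epsilon_a\Psi'(0)]=\gamma x_af_\ell(z_j)$. Averaging over $\ell$,

$$B\,\mathbb E[g_j\epsilon_a]=\frac{x_a}\varphi\sum_{\ell=0}^D2^{-\ell}f_\ell(2^\ell\varphi x_j)+O(B2^{-D}).$$

The sum telescopes to $\varphi x_j[1-\chi(2^D\varphi x_j/8)]$, which is within $16\cdot2^{-D}$ of $\varphi x_j$. Since $B\lesssim D^9\sqrt d$, part (i) follows for large $K_1$.

*Part (ii).* Condition on $\ell,\lambda,\epsilon$ and on $\delta_j=1$. Put $W=\sum_{l\ne j}\delta_lz_l$. Then $y_0=z_j+W$ and $y'-y_0u_j=v-Wu_j$, where $(W,v)$ is independent of $u_j$. If $g_j\ne0$, then $|y_0|>8$, so one of two cases holds:

- $|z_j|\ge|W|$. Then $|z_j|>4$ and $|y_0|\le2|z_j|$.
- $|W|>|z_j|$. Then $|W|>4$ and $|y_0|\le2|W|$. At most one of the $Q^{\bar m-1}$ values of $u_j$ satisfies $\|v-Wu_j\|_\infty<2$.

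Remove the conditioning on $\delta_j$. The expectation in (ii), given also $\ell$ and $\lambda$, is at most a constant times

$$p\big(|z_j|+Q^{1-\bar m}\mathbb E|W|\big)\ \text{ if }\ell\ge1,\qquad p\big(z_j^2+Q^{1-\bar m}\mathbb EW^2\big)\ \text{ if }\ell=0.$$

By (12), the moment of $W$ in each case is at most $1/Q$. Finally, $p|z_j|\le|x_j|/(\varphi Q)$ and $pQ^{-\bar m}\le1/(Q\Gamma)$, while $pz_j^2\le x_j^2/Q$ when $\ell=0$. This proves (ii).

*Part (iii).* If $g\ne0$, then $|y_0|>8$. All indices with $g_j\ne0$ therefore have $\delta_j=1$ and share one label. Given $\ell$ and $\lambda$, the number of retained indices in $\Omega$ with a specified label is binomial, with mean at most $2\Gamma pQ^{1-\bar m}\le1$. It exceeds $D$ with probability at most $1/D!$. There are at most $(3\rho)^{\bar m}\le3^Dd$ labels, and $3^Dd/D!\le(nd)^{-4}$ for large $K_1$. ∎

### D. Proof of Theorem 1

Take

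$$t=\max\{\lceil s/2\rceil,K_0m\},\qquad\kappa=\Big\lfloor\min\Big\{\frac{d-1}t,\Big(\frac{nm}t\Big)^{m/(m+1)}\Big\}\Big\rfloor.$$

By (1), $\kappa\ge1$. Since $t\le K_0ms$ and $(4K_0m)^{1/m}$ is bounded, we have $\kappa^{1/m}\gtrsim\rho$.

Use the data of Lemma 2, and condition on the scheme's random seed. Given $y_1,\dots,y_{i-1}$, the matrix $S_i$ is fixed, and $y_i$ is a known translate of $A_i\xi^i$ for a fixed $m\times k$ matrix $A_i$. For fixed $\theta$, the vector $\xi^i$ is independent of the past. The conditional scores are martingale differences, so their information matrices add.

By Lemma 1, the total trace is at most $nJ$, where $J=m\min\{1,KL^4\kappa^{-1/m}\}$ for an absolute constant $K\ge1$. The choice of $\kappa$ gives $k\le nm\kappa^{-1/m}\le nJ$. Lemma 2 now yields

$$\mathcal R\gtrsim L^{-7/2}\varphi\sqrt{\kappa^{1/m}/(nm)}\gtrsim L^{-7/2}\mathcal E.\qquad∎$$

### E. Proof of Theorem 2

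We have $nm/(2D)\le N\le nd$ and $2\le Q\le3\rho$. Moreover,

$$\Gamma\ge\min\{d,N/Q\}.\tag{13}$$

Indeed, if $m\le D$, then $N=n$ and (13) follows from $Q\ge\rho$. Otherwise $\Gamma\ge2^D\ge d$.

*Step 1: the relevant coordinates.* Writing $x_{ji}$ for entry $j$ of $x_i$, define

$$\pi_j=\frac1n\sum_i\Big(\frac{|x_{ji}|}\varphi+x_{ji}^2\Big),\qquad V_j=\frac{K_2N}Q\Big(\pi_j+\frac1\Gamma\Big),\qquad\mu_j(h)=\sum_{i\le N}\mathbb E\nu_h(g^i_j).$$

Then $\sum_j\pi_j\le2$, and Lemma 3(ii) gives $\mu_j(h)\le4^{-h}V_j$. Let $\Omega=[d]$ if $\Gamma\ge d$, and $\Omega=\{j:\pi_j>1/\Gamma\}$ otherwise. In both cases,

$$|\Omega|\le2\Gamma,\qquad\sum_{j\in\Omega}V_j\le4K_2N/Q.\tag{14}$$

For $j\notin\Omega$, (13) gives $V_j\le2K_2<D$. Row $j$ of $C$ has norm at most $\varphi\pi_j$. Hence the rows outside $\Omega$, if there are any, have total squared Frobenius norm at most

$$s\sum_{j\notin\Omega}\pi_j^2\le2s/\Gamma\le2sQ/N.\tag{15}$$

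*Step 2: reduction to deterministic blocks.* Let

$$I_h=\{j\in\Omega:\mu_j(h)\le4D\}\quad(h\ge0),\qquad J_h=\{j:\mu_j(h-1)\ge D\}\quad(h\ge1).$$

Step 1 shows that $J_h\subseteq\Omega$ and

$$4^hD|J_h|\lesssim N/Q.\tag{16}$$

Since $|g^i_j|\le16d$, every $h_j$ is at most $D$. By Theorem 4(a), outside an event of probability $d(D+1)e^{-D/3}$, we have

$$\{j:h_j=0\}\subseteq I_0\cup\Omega^c,$$

and, for all $h\ge1$,

$$\{j:h_j=h\}\subseteq I_h,\qquad\{j:h_j\ge h\}\subseteq J_h.$$

The error after Step 5 of the algorithm is a sum of $2(D+1)$ blocks. For each $h$, one block is the restriction of $M_h-C$ to $\{h_j=h\}\times\{h_a\ge h\}$. The other is the transpose of its restriction to $\{h_j=h\}\times\{h_a>h\}$. Taking a submatrix cannot increase the norm, and $M_0=0$. Thus

$$\|C_e-C\|\le2\|C_{I_0\cup\Omega^c,[d]}\|+2\sum_{h=1}^D\|(M_h-C)_{I_h,J_h}\|.\tag{17}$$

*Step 3: bias.* Let $h\ge0$ and $j\in I_h$, and let $v$ be a unit vector. Note that $\mathbf 1\{T_h(u)\ne u\}\le\nu_h(u)$. Cauchy–Schwarz and the conditional bound in Lemma 3(ii) give

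$$\Big|\sum_i\mathbb E\big[(g^i_j-T_h(g^i_j))\langle\epsilon^i,v\rangle\big]\Big|\le\Big(\mu_j(h)\sum_i\mathbb E\big[(g^i_j)^2\langle\epsilon^i,v\rangle^2\big]\Big)^{1/2}\le\sqrt{4DV_j}.$$

By (14) and Lemma 3(i), the rows $I_h$ of $\mathbb EM_h-C$ therefore have Frobenius norm $O(B\sqrt{D/(NQ)})$. With (15), this also bounds the first term of (17) by the same order.

*Step 4: fluctuation.* Fix $h\ge1$. Let $Z_i$ be the $I_h\times J_h$ block of $T_h(g^i)(\epsilon^i)^T$. Let $Z_i'=Z_i$ if $g^i$ has at most $D$ nonzero entries in $\Omega$, and let $Z_i'=0$ otherwise.

A vector $v$ with at most $D$ nonzero entries satisfies $vv^T\preceq D\operatorname{diag}(v_j^2)$. Also $T_h(u)^2\le4^h\nu_h(u)$. Using (14), (16) and Lemma 3(ii), we obtain

$$\|Z_i'\|^2\le4^hD|J_h|\lesssim N/Q,$$

$$\Big\|\sum_i\mathbb EZ_i'Z_i'^T\Big\|\le4^hD|J_h|\cdot4D\lesssim DN/Q,$$

$$\Big\|\sum_i\mathbb EZ_i'^TZ_i'\Big\|\le\sum_{j\in\Omega}V_j\lesssim N/Q.$$

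Centering at most doubles the norm bound and does not increase the two variances. Theorem 4(c) gives $\|\sum_i(Z_i'-\mathbb EZ_i')\|\lesssim D\sqrt{N/Q}$, except with probability $2de^{-D}$.

By Lemma 3(iii), $Z_i=Z_i'$ for all $i$ and $h$, except with probability $N(nd)^{-4}$. The change in the mean satisfies

$$\Big\|\sum_i\mathbb E(Z_i-Z_i')\Big\|\le16d^2N(nd)^{-4}\lesssim1\lesssim D\sqrt{N/Q}.$$

Each norm on the right of (17) is thus $O(BD/\sqrt{NQ})$. Summing,

$$\|C_e-C\|\lesssim D^{11}\varphi\sqrt{Q/N}\lesssim L^{12}\mathcal E.$$

For large $K_1$, the failure probabilities add up to at most $1/(nd)$. Since $C$ is symmetric and $\|C\|\le1$, Step 6 never increases the error and always leaves it at most 3. The bound on $\mathcal R$ follows because $1/(nd)\le\mathcal E$. ∎

### F. Proof of Theorem 3

For a large absolute constant $K_3$, take

$$t=\max\{\lceil s/2\rceil,K_0m,\lceil K_3L\rceil\},\qquad\kappa=\big\lfloor\min\{(d-1)/t,\sqrt{nm/t}\}\big\rfloor.$$

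Then $t\lesssim L(s+m)$. If $\kappa\le1$, we have $\rho_G\lesssim L$, and Theorem 1 proves the claim. Assume $\kappa\ge2$, so that $\kappa\gtrsim\rho_G/L$.

Let $A$ be a standard Gaussian $m\times k$ matrix. To bound the information about $\theta_j$, reveal all $\sigma_l$ with $l\ne j$, which can only increase it. Put

$$\Sigma_j=\sum_{l\ne j}\sigma_l^2a_la_l^T,\qquad b^2=a_j^T\Sigma_j^{-1}a_j.$$

With probability $1-O(e^{-ct})$, for an absolute $c>0$, the following three events hold. At least $t/3$ of the revealed $\sigma_l$ equal one, by Theorem 4(a). We have $\Sigma_j\succeq(t/8)I$, by Theorem 4(d). We have $\|a_j\|^2\le t/16$, by Markov's inequality for $e^{\|a_j\|^2/4}$. On their intersection, $b^2\le8\|a_j\|^2/t\le1/2$.

Subtract the mean of the other coordinates' contribution and whiten by $\Sigma_j$. Only the component $b\xi_j+\mathcal N(0,1)$ then carries information about $\theta_j$. Since $\mathbb P(\beta_j=0)\ge1/2$, its density satisfies

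$$q(v)\gtrsim e^{-v^2/2},\qquad|\partial_{\theta_j}q(v)|\le\frac b\kappa|v-b\theta_j|\,e^{-(v-b\theta_j)^2/3}.$$

Its information is therefore $O(b^2/\kappa^2)$. If one of the three events fails, the information is at most $\mathbb E(\beta_j\eta_j)^2=1/\kappa$. Summing over $j$ and averaging over $A$,

$$\mathbb E_A\mathcal I(A,\theta)\lesssim m/\kappa+te^{-ct}\lesssim m/\kappa.$$

Together with $\mathcal I\le m$, this lets us take $J=m\min\{1,K/\kappa\}$ for an absolute $K\ge1$. The condition $k\le nJ$ holds because $t\kappa^2\le nm$. Lemma 2 gives $\mathcal R\gtrsim L^{-3/2}\varphi\sqrt{\kappa/(nm)}$, which proves the theorem. ∎

### G. Proof of Corollary 1

Let $\widehat\Pi$ project onto a leading eigenvector of $C_e$. The Davis–Kahan inequality in the form of [20] states that $\|\widehat\Pi-\Pi\|\le2\|C_e-C\|/(\lambda_1-\lambda_2)$, where $\lambda_1\ge\lambda_2$ are the two largest eigenvalues of $C$. The upper bound follows from Theorem 2.

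For the lower bound, use the data from the proof of Theorem 1 and the notation from the proof of Lemma 2. On $\mathcal G$, after deleting zero coordinates,

$$C=\begin{pmatrix}1/2&b^T\\ b&E\end{pmatrix},\qquad E\succeq0,\quad\operatorname{Tr}E\le10^{-4},\quad\|b\|\le10^{-2}.$$

Hence $\frac12\le\lambda_1\le\frac12+10^{-4}$ and $\lambda_2\le10^{-4}$, so the gap condition holds. The leading eigenvector is proportional to $(1,v)$, where $b=(\lambda_1I-E)v$ and $\|v\|\le3\|b\|$. The lower part of the first column of $\Pi/2$ is $v/(2+2\|v\|^2)$. It differs from $b$ by at most

$$2\cdot10^{-4}\|v\|+\|v\|^3/2\le0.002\|b\|.$$

Given any estimator $\widehat\Pi$, apply (11) with $\hat b$ taken from $\widehat\Pi/2$. By (10), $(\sqrt2\kappa/\alpha)\,\mathbb E\|b\|\le2r$. Therefore

$$\frac{\sqrt2\kappa}\alpha\,\mathbb E\big[\tfrac12\|\widehat\Pi-\Pi\|\mathbf 1_{\mathcal G}\big]\ge\frac r{66}-0.004r\ge\frac r{132}.$$

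The worst-case error is thus at least a constant times $\alpha r/\kappa\gtrsim L^{-7/2}\mathcal E$. ∎
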